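# Timely Multi-threaded CPU Scheduling for Non-abortable Status Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age-minimal CPU scheduling combines sleeping with dynamic voltage scaling to keep processed updates fresh under an average power budget. The existing model has one thread, so a large task blocks every later update. We ask what is gained if the CPU may hold $m$ unfinished tasks but may abort none. We assume i.i.d. task sizes with a known distribution and finite mean $\mu$, unrestricted speeds, no static power, and free context switches. For every such distribution and every $m$, we determine the minimum average age of information (AoI) within absolute constant factors, for both predictable and unpredictable task sizes. For predictable sizes and fixed $m$, we also find the exact leading constant in the limit of high variability, and a policy that attains it. With velocity saturation parameter $\alpha$, a power-law size distribution admits finite AoI if and only if its tail index exceeds $1+1/((\alpha+1)^m-1)$. For sizes at most $b$ and $\mu\ge2$, the worst-case minimum AoI at unit power is of order $\mu(b/\mu)^{(\alpha+1)^{-m}}$. Hence $\log_{\alpha+1}\ln(b/\mu)+O(1)$ threads are necessary and sufficient to bring it within a fixed, sufficiently large multiple of $\mu$.

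## I. Introduction

### A. Background

Many status updates must be processed before they are useful, and the processing time adds to their age of information (AoI) [2]. Dynamic voltage scaling (DVS) can shorten this time at a cost in energy. Zhou, Zhang, Yang and Yates [1] formulated the resulting age-minimal CPU scheduling problem. They treated predictable task sizes (PTS), which are revealed at generation, and unpredictable task sizes (UTS), which are revealed at completion. In their experiments the minimum AoI grows with the variance of the task size.

One cause is that their CPU is single-threaded. When a large task appears, the scheduler must either spend much energy on it or let the monitor become stale. With a second thread, it can work off the large task gradually while it continues to deliver fresh updates. It is then forced to hurry only when two large tasks overlap.

This leads to our question: *how does the minimum AoI depend on the number of threads when no task may be aborted?* The no-abort rule is inherited from [1]. It is appropriate when tasks have side effects or when every result must be recorded. Threads add no processing capacity, so any gain comes from scheduling alone.

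### B. Contributions

We work with the model of [1], with $m$ threads, free context switches and no speed limits. Task sizes are i.i.d. with finite mean $\mu$ and may be unbounded. Our contributions are as follows.

- *Minimum AoI for every distribution:* An $m$-fold nested integral $\Lambda_m$ of the size tail determines the minimum AoI in both PTS and UTS. The multiplicative constants are independent of the distribution, $m$ and $\alpha$ (Theorem 1).
- *Exact asymptotics for PTS:* For fixed $m$ and $\alpha$, we find the leading constant as $\Lambda_m/\mu\to\infty$. An explicit policy attains it without value iteration (Theorem 2).
- *Critical tail index:* For power-law sizes, finite AoI is achievable exactly above the tail index $1+1/((\alpha+1)^m-1)$ (Corollary 1). With $m$ zero-wait constant-speed servers, an index above $1+1/m$ is needed.
- *Number of threads:* For sizes at most $b$ and $\mu\ge2$, variability costs a worst-case factor of order $(b/\mu)^{(\alpha+1)^{-m}}$. Each added thread takes the $(\alpha+1)$th root of this factor (Corollary 2).

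## II. Related Work

### A. Age of Information

The closest work is [1], which is the case $m=1$ and names multiple servers as a future direction. It builds on Sun *et al.* [3], who found the optimal waiting policy for one constant-speed server. Parallel servers with uncontrolled speeds were studied by Kam *et al.* [4], Bedewy *et al.* [5], and Talak and Modiano [6]. Ramani *et al.* [7] optimized the rates of two processors with exponential steps under the same power law. When updates may be aborted, heavy tails can be cut off by restarting, as in Champati *et al.* [8] and Li *et al.* [9]. *However, these works do not determine how the minimum AoI under a power budget depends on the number of tasks that can be held.*

### B. CPU Scheduling

Speed scaling was formalized by Yao *et al.* [10]. We borrow the idea of accelerating through work of unknown length from [11], [12]. Potential functions are a standard tool in this area [13], as is least-attained-service scheduling for unknown sizes. In queueing theory, spare servers weaken the moment conditions for finite delay [14], and the multiprogramming level shapes the response-time tail [15]. *However, those gains are linear in the number of spare servers or slots, whereas the gain found here is exponential in the number of threads.*

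## III. System Model

*Notation.* Let $[m]=\{1,\dots,m\}$. For $\alpha\in(1,2]$, define
$$A=\alpha+1,\quad p=\frac{\alpha+1}{\alpha-1},\quad q=1+\frac1\alpha,\quad \theta_j=A^{j-m},\quad \theta=\theta_0,\quad r=(1-\theta)q .$$
Then $1\le r<q$, and
$$\frac1q+\frac1A=1,\qquad \frac1q=\frac1p+\frac1A,\qquad q-1=\frac qA=\frac1\alpha .$$
For a random sequence $(\xi_n)$ and a horizon $N$, we write $\langle\xi\rangle=\frac1N\sum_{n\le N}\mathbb E[\xi_n]$ and $\|\xi\|_s=\langle|\xi|^s\rangle^{1/s}$.

### A. Update Task Demand Model

Updates are generated at will, at times $0=S_1\le S_2\le\cdots$ with finite means. Update $n$ requires $X_n$ batches of cycles. The $X_n$ are i.i.d. positive integers with mean $\mu<\infty$ and known tail $\overline F(x)=\Pr[X>x]$, $x\ge0$. Each $X_n$ is independent of the history up to its generation. The scheduler learns $X_n$ at generation in PTS and at completion in UTS.

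### B. CPU Speed and Power

As in [1], a batch executed in time $\tau$ costs energy $\tau^{-2/(\alpha-1)}$. Equivalently, speed $s$ draws power $s^p$. Every speed $s\ge0$ is allowed.

### C. CPU Scheduling Decisions

The CPU has one core and $m$ threads. A task occupies a thread from generation to completion. It may be suspended and resumed at no cost, but it may not be aborted. A causal policy chooses when to generate an update, which requires a free thread, which task to run, and at what speed.

Our lower bounds allow randomization, arbitrary speed changes and processor sharing. Our algorithms execute whole batches, each at a constant speed.

### D. Problem Formulation

The age $\Delta(t)$ is $t$ minus the largest time stamp among completed updates, and $\Delta(t)=t$ before the first completion. Epoch $n$ is the interval $[S_n,S_{n+1})$. Let $\ell_n$ be its length, $e_n$ the energy used in it, and $Q_n$ the integral of $\Delta$ over it. The problem is
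$$\inf\ \limsup_{N\to\infty}\frac{\langle Q\rangle}{\langle\ell\rangle}\qquad\text{s.t.}\qquad\limsup_{N\to\infty}\frac{\langle e\rangle}{\langle\ell\rangle}\le\bar P. \tag{1}$$
Its values for PTS and UTS are denoted $\gamma_m^{\rm P}\le\gamma_m^{\rm U}$.

Stretching time by a factor $c$ multiplies age by $c$ and power by $c^{-p}$. Both values are therefore proportional to $\bar P^{-1/p}$. **We set $\bar P=1$ in Sections IV and V and in the appendices.**

## IV. PTS and UTS Unified Reduction

In this section, we reduce Problem (1) to smoothing the work done per epoch. Let $v_n$ be the work, in batches, done in epoch $n$, and let $\mathcal V=\limsup_N\|v\|_q$. Every policy has $\langle v\rangle\le\mu$.

**Lemma 1 (Age Bounds Work).** *A feasible policy with average AoI $\gamma<\infty$ satisfies*
$$\mathcal V\le2\gamma\qquad\text{and}\qquad\mathcal V\le\frac{2\alpha^{1/q}}{A}\,\gamma+\sqrt{2\mu\gamma}.$$

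*Proof:* See Appendix A. ∎

For a bounded nonincreasing function $T\ge0$, define the *pace functions generated by $T$* through
$$u_m(x)=x,\qquad u_{j-1}(x)^q=q\int_0^xT(t)\,u_j(t)^{q-1}dt,\quad j\in[m]. \tag{2}$$
Let $\Lambda_m$ be the value of $u_0(\infty)$ when $T=\overline F$. We also use the single integral
$$\Phi_m=\Big(\int_0^\infty W(x)^r\,d(x^{\theta q})\Big)^{1/q},\qquad W(x)=\mathbb E[X\mathbf 1\{X>x\}].$$
For one thread, $\Lambda_1=\Phi_1=\mathbb E[X^q]^{1/q}$.

**Lemma 2 (Pace Functions).**

*(a) Each $u_j$ is nondecreasing, and $u_j(x)/x$ is nonincreasing.*

*(b) If $T\le\eta\le1$, then $u_{j-1}\le\eta^\theta u_j$ for $j\in[m]$.*

*(c) If $T=\min(\alpha\overline F,\eta)$ with $0<\eta\le1$, then $\alpha^r\Lambda_m^q-C'\mu^q\le u_0(\infty)^q\le\alpha^r\Lambda_m^q$, where $C'$ depends only on $\alpha,m,\eta$.*

*(d) $\Lambda_m\ge\max(\mu,\Phi_m/4)$. If $X\le b$, then $\Lambda_m\le\mu(b/\mu)^\theta$.*

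*Proof:* See Appendix B. ∎

Define $V_*=\alpha^{1/A-\theta}\Lambda_m$, so that $V_*^q=(q-1)\alpha^r\Lambda_m^q$.

**Proposition 1 (Limit of Smoothing).** *Every PTS policy satisfies $\mathcal V\ge\frac25\Lambda_m$. For each $\epsilon\in(0,1)$, it also satisfies $\mathcal V^q\ge(1-\epsilon)V_*^q-C''\mu^q$, where $C''$ depends only on $\alpha,m,\epsilon$.*

*Proof:* See Appendix C. ∎

Conversely, short epochs give a small age provided that small tasks are served first.

**Lemma 3 (Delivery).** *Suppose that $\ell_n$ is a function of $X_1,\dots,X_n$. Suppose also that each task of size at most $a$ finishes in its own epoch, within time $t_0\le\infty$ of its generation. If $\rho=\overline F(a)^{1/2}<1$, then*
$$\langle Q\rangle\le\frac12\|\ell\|_2^2+\frac{\|\ell\|_2}{1-\rho}\min\big\{\|\ell\|_2,\ t_0+\rho\|\ell\|_2\big\}.$$

*Proof:* See Appendix D. ∎

## V. Multi-threaded CPU Scheduling Algorithms

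### A. Algorithm for PTS

Assume $\Lambda_m<\infty$, and let the $u_j$ be generated by $T=\min(\alpha\overline F,1)$. Set
$$V=V_*+4m^2\mu,\qquad Z=\alpha^{1/A}V,\qquad a=\sqrt{\mu V}.$$
Each thread carries a real *nominal residual*, initially zero, which is an upper bound on its true remaining work.

**Algorithm 1** (epoch $n$).

1. Generate task $n$ on a thread with nominal residual zero, and set that residual to $X_n$. Sort the nominal residuals as $R_1\ge\dots\ge R_m$.
2. If $X_n\le a$, finish task $n$ at unit speed. Its nominal residual is unchanged.
3. Set $R_m'=0$. For $i<m$, let $R_i'$ solve $R_i'+u_i(R_i')=R_i$. These are the new nominal residuals.
4. Run each task until its true remaining work is at most $\lfloor R_i'\rfloor$. Execute these $\hat v_n$ batches at a common speed, in total time $L_n=(Z/\sqrt\alpha)(\hat v_n/V)^{q/2}$.
5. Sleep for time $Z$.

**Proposition 2.** *Algorithm 1 is feasible and finishes every task. Its average AoI is at most $(1+o(1))\frac A2\alpha^{-1/q}V$, where $o(1)\to0$ as $\mu/V\to0$.*

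*Proof:* See Appendix E. ∎

### B. Algorithm for UTS

Remaining work is now unknown, so tasks are ranked by the work they have received. Assume $\Phi_m<\infty$. With $\kappa=\theta/(1-\theta)$, set
$$H(x)=\mathbb E\big[X\min(1,X/x)^{2\kappa}\big],\qquad g_j(x)=x^{\theta_j}H(x)^{1-\theta_j}.$$
For this algorithm, let $V=2600\,\Phi_m$ and $a=\lceil576\mu\rceil$.

**Algorithm 2** (epoch $n$). The $k$th batch executed in the epoch takes time $(V/k)^{1/(p+1)}$.

1. Generate task $n$ and run it for up to $a$ batches.
2. If $m$ tasks are unfinished, repeatedly run one batch of a task with the least received work, until some task finishes.
3. Let $y_1\ge y_2\ge\cdots$ be the work received by the unfinished tasks. Run the task of rank $i$ for up to $\max_{j\ge i}\lceil24g_j(y_j)\rceil$ further batches.
4. Sleep for time $V$.

**Proposition 3.** *Algorithm 2 is feasible and finishes every task. It has $\|v\|_q\le V$ for all $N$, and its average AoI is at most $9V$.*

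*Proof:* See Appendix F. ∎

## VI. Analysis

### A. Minimum AoI for PTS and UTS

**Theorem 1.** *Let $C=24000$. For all $\alpha\in(1,2]$, $m\ge1$, $\bar P>0$ and every size distribution with finite mean,*
$$\frac{\Phi_m}{20}\le\frac{\Lambda_m}{5}\le\bar P^{1/p}\gamma_m^{\rm P}\le\bar P^{1/p}\gamma_m^{\rm U}\le C\,\Phi_m .$$

*Proof:* The first inequality is Lemma 2(d). The second follows from Lemma 1 and Proposition 1. The last follows from Proposition 3. ∎

The constant $C$ is large, and we have not optimized it. For PTS the gap closes when variability is high.

**Theorem 2.** *Fix $\alpha$ and $m$. Along any sequence of size distributions with $\Lambda_m<\infty$ and $\Lambda_m/\mu\to\infty$,*
$$\gamma_m^{\rm P}=(1+o(1))\,\frac{\alpha+1}{2}\,\alpha^{-\theta}\,(\alpha\bar P)^{-1/p}\,\Lambda_m ,$$
*and Algorithm 1 is asymptotically optimal.*

*Proof:* Take $\bar P=1$. The claimed value is $\frac A2\alpha^{-1/q}V_*$. Since $V/V_*\to1$ and $\mu/V\to0$, Proposition 2 gives the upper bound.

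A feasible policy with finite AoI $\gamma$ has $\gamma\ge\Lambda_m/5$, so $\sqrt{2\mu\gamma}\le\gamma\sqrt{10\mu/\Lambda_m}$. Proposition 1 gives $\mathcal V\ge(1-o(1))V_*$ uniformly over policies. The second inequality of Lemma 1 now gives the lower bound. ∎

### B. The Value of a Thread

**Corollary 1 (Critical Tail).** *In both PTS and UTS, the minimum AoI is finite if and only if*
$$\int_0^\infty x^{1/\alpha}\,\overline F(x)^r\,dx<\infty .$$
*If $\overline F(x)=\Theta(x^{-\beta})$ with $\beta>1$, this holds if and only if*
$$\beta>1+\frac1{(\alpha+1)^m-1}.$$

**Corollary 2 (Bounded Sizes).** *Let $2\le\mu\le b$ with $b$ an integer. In both PTS and UTS, the supremum of $\bar P^{1/p}\gamma_m$ over distributions on $[b]$ with mean $\mu$ lies between*
$$\tfrac1{10}\,\mu\,(b/\mu)^{(\alpha+1)^{-m}}\qquad\text{and}\qquad C\,\mu\,(b/\mu)^{(\alpha+1)^{-m}}.$$
*For fixed $K>C$, the least $m$ that achieves AoI at most $K\mu\bar P^{-1/p}$ for all these distributions is $\log_{\alpha+1}\ln(b/\mu)+O(1)$ as $b/\mu\to\infty$.*

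*Proof:* See Appendix G. ∎

Since $\Lambda_m\ge\mu$, no number of threads gives AoI below $\mu\bar P^{-1/p}/5$.

### C. Discussion: Threads and Cores

The following heuristic, which is not used in the proofs, explains the exponential dependence on $m$. Suppose that $j$ large tasks are present in a fraction $\nu_j$ of the epochs. The budget $\|v\|_q\le V$ permits work $V\nu_j^{-1/q}$ in each such epoch. Work enters this level at rate about $\mu\nu_{j-1}$, and balancing the two gives $\nu_j\approx(\mu\nu_{j-1}/V)^{\alpha+1}$. Thus a rare state can be left quickly at little average cost, which makes the next state rarer still.

Corollary 1 also holds for $m$ separately clocked cores that share the power budget. Such cores can imitate one core. Conversely, $(\sum_is_i)^p\le m^{p-1}\sum_is_i^p$, so one core can imitate them with $m^{p-1}$ times the power. Their minimum AoI therefore lies between $m^{1/p-1}\gamma_m$ and $\gamma_m$.

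### D. Special Case: Two Task Sizes

Let $X\in\{1,b\}$, with $\mu\to\infty$ and $b/\mu\to\infty$. Lemma 2(d) and (8) in Appendix G give $\Lambda_m\sim\mu(b/\mu)^\theta$. For the cubic power law $\alpha=2$ and fixed $m$, Theorem 2 becomes
$$\gamma_m^{\rm P}\sim\frac{3\mu}{2\,(2\bar P)^{1/3}}\Big(\frac b{2\mu}\Big)^{3^{-m}} .$$

## VII. AoI Comparison over Different Policies

To separate the effects of sleeping and DVS, we consider two benchmarks. Each has $m$ parallel, non-preemptive, unit-speed servers and no power constraint. Let $\overline F(x)=\Theta(x^{-\beta})$ with $\beta>1$.

- *Zero-wait constant speed:* The servers run as independent stationary renewal processes. The age is at least the time since the last generation, which exceeds $x$ with probability $(\mu^{-1}\int_x^\infty\overline F)^m$. The mean age is therefore infinite for $\beta\le1+1/m$.
- *Optimal-wait constant speed:* Generation times are chosen optimally. This is the $m$-server version of [3].

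**Proposition 4.** *The optimal-wait constant-speed system has finite minimum AoI if and only if $\beta>1+1/(2^m-1)$.*

*Proof:* See Appendix H. ∎

The table lists the values of $\beta$ at or below which the AoI is infinite.

| Policy | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| Zero-wait, constant speed | 2 | 3/2 | 4/3 | 5/4 |
| Optimal-wait, constant speed | 2 | 4/3 | 8/7 | 16/15 |
| Optimal sleep and DVS, $\alpha=2$ | 3/2 | 9/8 | 27/26 | 81/80 |

With one server, waiting does not move the threshold. With several, it makes the threshold approach $1$ geometrically, and DVS raises the base from $2$ to $\alpha+1$.

## VIII. Conclusions

For an ideal speed-scalable CPU with $m$ threads and non-abortable i.i.d. tasks, we determined the minimum AoI within absolute constants. For PTS and fixed $m$, we determined it to first order in the limit of high variability. A number of threads that is doubly logarithmic in $b/\mu$ reduces the cost of variability to a constant factor. The exact leading constant for UTS remains open, as do the effects of speed limits and static power.

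## Appendix A: Proof of Lemma 1

Fix $\gamma'>\gamma$ and $c>1$, and put $h=\langle\ell\rangle$. In epoch $n$ we have $\Delta(t)\ge t-S_n$, so $Q_n\ge\ell_n^2/2$. For large $N$, therefore, $\langle\ell^2\rangle\le2\gamma'h$ and $\langle e\rangle\le c^ph$. In particular $h\le2\gamma'$.

Hölder's inequality in time gives $v_n\le e_n^{1/p}\ell_n^{2/A}$, since $1-1/p=2/A$. Because $1/q=1/p+1/A$, every sequence $\xi$ satisfies
$$\big\|e^{1/p}|\xi|^{2/A}\big\|_q\le\langle e\rangle^{1/p}\langle\xi^2\rangle^{1/A}. \tag{3}$$
Taking $\xi=\ell$ gives $\|v\|_q\le2c\gamma'$.

Next, $\ell^{2/A}\le h^{2/A}+|\ell-h|^{2/A}$. Hence
$$v\le v'+e^{1/p}|\ell-h|^{2/A},\qquad v'=\min(v,e^{1/p}h^{2/A}).$$
Since $2/q=1+1/p$, interpolation gives $\|v'\|_q^2\le\|v'\|_1\|v'\|_p\le\mu ch\le2c\mu\gamma'$.

We also have $\langle(\ell-h)^2\rangle\le h(2\gamma'-h)$. By (3), the second term has norm at most $c\,h^{1/q}(2\gamma'-h)^{1/A}$. This is largest at $h=2\gamma'/q$, where it equals $2c\gamma'\alpha^{1/q}/A$. Let $c\downarrow1$ and $\gamma'\downarrow\gamma$. ∎

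## Appendix B: Proof of Lemma 2

All inductions run downward from $j=m$.

*(a)* Monotonicity is clear. The second claim follows by induction from
$$\Big(\frac{u_{j-1}(x)}x\Big)^q=q\int_0^1T(sx)\Big(\frac{u_j(sx)}{sx}\Big)^{q-1}s^{q-1}ds .$$

*(b)* We have $u_{m-1}\le\eta^{1/q}u_m$. By (2), $u_j\le c\,u_{j+1}$ implies $u_{j-1}\le c^{1/A}u_j$. Hence $u_{j-1}\le\eta^{\theta_j/q}u_j$, and $\theta_j/q\ge\theta$.

*(c)* Let $\hat u_j$ be generated by $\alpha\overline F$. By induction, $\hat u_j$ is $\alpha^{1-\theta_j}$ times the function generated by $\overline F$. Thus $\hat u_0(\infty)^q=\alpha^r\Lambda_m^q$ and $u_j(x)\le\hat u_j(x)\le2x$. This gives the upper bound.

By Markov's inequality, $T=\alpha\overline F$ beyond $x_0=2\mu/\eta$. Suppose that $\hat u_j^q\le u_j^q+C_j\mu^q$, which holds with $C_m=0$. Then $\hat u_j^{q-1}\le u_j^{q-1}+C_j^{1/A}\mu^{q-1}$. Splitting (2) at $x_0$ gives
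$$\hat u_{j-1}^q\le(2x_0)^q+u_{j-1}^q+q\alpha C_j^{1/A}\mu^q,$$
which completes the induction.

*(d)* Take $T=\overline F$. The concave function $G(x)=\int_0^x\overline F$ satisfies $G(x)^q=q\int_0^x\overline F\,G^{q-1}$ and $G(x)\le x$. So $u_j\ge G$ for all $j$, and $\Lambda_m\ge\mu$. If $X\le b$, then $x\le(b/\mu)G(x)$ on $[0,b]$. Induction gives $u_j\le(b/\mu)^{\theta_j}G$ there, and $\Lambda_m=u_0(b)$.

It remains to compare $\Lambda_m$ with $\Phi_m$. For $z\le x$, we claim that
$$u_j(x)\ge z^{\theta_j}\big(G(x)-G(z)\big)^{1-\theta_j}.$$
This holds for $j=m$. Inserting it into (2) and integrating over $[z,x]$ gives the $q$th power of the claim for $j-1$, with an extra factor $1/(1-\theta_{j-1})\ge1$.

Let $w=\mu-G$, and let $x(y)$ be its inverse for $0<y<\mu$. For $y<\mu/2$, the claim with $z=x(2y)$ gives $u_1(x(y))^{q-1}\ge x(2y)^{\theta q}y^{r-1}$. Therefore
$$\Lambda_m^q=q\int_0^\mu u_1(x(y))^{q-1}dy\ge\frac q{2^r}\int_0^\mu x(y)^{\theta q}y^{r-1}dy=\frac q{r2^r}\int_0^\infty w^r\,d(x^{\theta q}).$$
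Finally, $W(2x)\le2\,\mathbb E[(X-x)^+]=2w(x)$, so $\Phi_m^q\le2^q\int w^r\,d(x^{\theta q})$. As $r<q$, this gives $\Lambda_m\ge\Phi_m/4$. ∎

## Appendix C: Proof of Proposition 1

Assume $\mathcal V<\infty$ and fix $B<\infty$. Record each thread's remaining work capped at $B$, with zero for a free thread. Let $R_{n,1}\ge\dots\ge R_{n,m}$ be these values just after task $n$ is generated. Let $R'_{n,1}\ge\dots\ge R'_{n,m}=0$ be the values at the end of epoch $n$. Put $R'_{n,0}=B$, and $R'_{0,i}=0$ for $i\ge1$. Order statistics are monotone, so $v_{n,i}=R_{n,i}-R'_{n,i}\ge0$ and $\sum_iv_{n,i}\le v_n$.

*Balance inequality.* Let the $u_j$ be generated by some $T\le\min(\lambda\overline F,1)$. Define $f_j(x)=q\int_0^xu_j^{q-1}$ and the bounded potential $U_j=\sum_{i\ge j}f_j(R_i)$.

When task $n$ is generated, one zero among the values of rank at least $j$ is replaced by $\min(X_n,R'_{n-1,j-1})$. The conditional mean increase of $U_j$ is thus
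$$q\int_0^{R'_{n-1,j-1}}\overline F\,u_j^{q-1}\ \ge\ \lambda^{-1}u_{j-1}(R'_{n-1,j-1})^q .$$
By Lemma 2(a), $u_j^{q-1}$ is subadditive. Hence $f_j(x+s)-f_j(x)\le q\,u_j(x)^{q-1}s+f_j(s)$, which bounds the decrease during an epoch.

Drop the epoch index and put $z_j=\langle u_j(R'_j)^q\rangle$, so that $z_m=0$ and $z_0=u_0(B)^q$. The total increase and total decrease of $U_j$ differ by a bounded amount. As $N\to\infty$,
$$\lambda^{-1}z_{j-1}\le\sum_{i\ge j}\big\langle q\,u_j(R'_i)^{q-1}v_i+f_j(v_i)\big\rangle+o(1). \tag{4}$$

*First bound.* Take $T=\overline F$ and $\lambda=1$. Then $f_j(x)\le x^q$ by Lemma 2(b), and $R_i'\le R_j'$ for $i\ge j$. By (4) and Hölder's inequality,
$$z_{j-1}\le q\,z_j^{1/A}\|v\|_q+\|v\|_q^q+o(1).$$
For $q\in[3/2,2]$ we have $q(5/2)^{q-1}+1\le(5/2)^q$, because $(5/2)^{q-1}(5/2-q)$ is log-concave and exceeds $1$ at both endpoints. Downward induction gives $\limsup z_j\le(5\mathcal V/2)^q$. Take $j=0$ and let $B\to\infty$.

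*Second bound.* Take $T=\min(\alpha\overline F,\eta)$ with $\eta<1$, and $\lambda=\alpha$. Put $\delta=\eta^{\theta(q-1)}$ and $K=1/(1-\delta)$. Lemma 2(b) gives
$$\sum_{j=1}^iu_j^{q-1}\le Ku_i^{q-1},\qquad\sum_{j=1}^if_j\le Kf_i,\qquad f_i(x)\le\delta x^q\ \ (i<m).$$
Sum (4) over $j\in[m]$. The terms with $i=m$ contribute at most $K\langle v_m^q\rangle$. For $i<m$, apply Young's inequality in the form $qKu^{q-1}v\le(q-1)u^q+K^qv^q$. We obtain
$$(q-1)\sum_{j=0}^{m-1}z_j\le(q-1)\sum_{i=1}^{m-1}z_i+(K^q+K\delta)\|v\|_q^q+o(1).$$
Cancel the common terms and let $N\to\infty$, then $B\to\infty$. This gives $(q-1)u_0(\infty)^q\le(K^q+K\delta)\mathcal V^q$. Since $K^q+K\delta\to1$ as $\eta\to0$, Lemma 2(c) completes the proof. ∎

## Appendix D: Proof of Lemma 3

The latest earlier task of size at most $a$, if there is one, is finished by time $S_n$. Hence
$$\Delta(S_n)\le D_n:=\sum_{k<n}\ell_k\mathbf 1\{X_{k+1},\dots,X_{n-1}>a\}.$$
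Each $\ell_k$ is independent of the later sizes. Minkowski's inequality over the lag $n-k$ gives $\|D\|_2\le\|\ell\|_2/(1-\rho)$.

Let $t_n$ be the time within epoch $n$ during which task $n$ is unfinished. Then $Q_n\le\ell_n^2/2+t_nD_n$. We have both $t_n\le\ell_n$ and $t_n\le t_0+\ell_n\mathbf 1\{X_n>a\}$. Since $X_n$ is independent of $D_n$, we also have $\|D\,\mathbf 1\{X>a\}\|_2=\rho\|D\|_2$. The Cauchy–Schwarz inequality gives the result. ∎

## Appendix E: Proof of Proposition 2

By Lemma 2(b), $u_i\le u_{i+1}$, so Step 3 preserves the order of the nominal residuals. Each epoch frees a thread. Each nominal residual either falls below $1$ or drops by at least $u_1(1)>0$, so every task finishes.

Let $v_{n,i}=R_i-R_i'$ in epoch $n$, with $v_{0,i}=0$. Then $v_{n,i}=u_i(R_i')$ for $i<m$.

*1) Work at each rank.* Let $U=\sum_if_i(R_i)$, where $f_i(x)=q\int_0^xu_i^{q-1}$. Step 3 lowers $U$ by at least $q\sum_{i<m}v_{n,i}^q+v_{n,m}^q$.

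Now let $R'$ denote the previous epoch's residuals, with $R'_0=\infty$. Step 1 produces $R_j=\max(R_j',\min(X_n,R'_{j-1}))$. It therefore raises $U$ by at most $\sum_jf_j(\min(X_n,R'_{j-1}))$. We have $u_j(x)\le x$, and $\overline F=(q-1)T$ beyond $2\mu$. So the $j$th term has conditional mean at most
$$(2\mu)^q+(q-1)\,u_{j-1}(R'_{j-1})^q .$$
Put $V_1^q=V_*^q+m(2\mu)^q$. Since $U\ge0$ starts at zero, Lemma 2(c) gives
$$\sum_{n\le N}\mathbb E\Big[q\sum_{i<m}v_{n,i}^q+v_{n,m}^q\Big]\le NV_1^q+(q-1)\sum_{n<N}\sum_{i<m}\mathbb E[v_{n,i}^q].$$
All terms are finite by induction on $N$. Hence $\sum_i\langle v_i^q\rangle\le V_1^q$.

*2) Interaction between ranks.* Fix $i<m$. Let $\chi=u_i^{q-1}$ and $\Xi=\chi(R_i)\sum_{l>i}R_l$. Step 3 lowers $\Xi$ by at least $v_{n,i}^{q-1}\sum_{l>i}v_{n,l}$. For Step 1 there are two cases.

- If $X_n\le R_i'$, then $\Xi$ rises by $X_n\chi(R_i')$.
- If $X_n>R_i'$, the new value of $\Xi$ is at most $m\chi(X_n)R_i'\le mX_n\chi(R_i')$, because $\chi(x)/x$ is nonincreasing.

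In both cases the rise is at most $mX_nv_{n-1,i}^{q-1}$. Thus
$$\Big\langle v_i^{q-1}\sum_{l>i}v_l\Big\rangle\le m\mu\langle v_i^{q-1}\rangle\le m\mu V_1^{q-1}.$$
For $q\in[1,2]$ we have $(x+y)^q\le x^q+y^q+qx^{q-1}y$. Applying this repeatedly gives
$$\Big\|\sum_iv_i\Big\|_q^q\le V_1^q+qm^2\mu V_1^{q-1}\le(V_1+m^2\mu)^q .$$
Rounding gives $\hat v_n\le\sum_iv_{n,i}+m$. Since $V_1\le V_*+2m\mu$ and $\mu\ge1$, we conclude that $\|\hat v\|_q\le V$.

*3) Power and age.* The energy of Step 2 equals its duration. Step 4 uses energy $\hat v_n^pL_n^{1-p}=Z(\hat v_n/V)^q$, whose average is at most the sleep time $Z$. So the policy is feasible.

Put $\sigma=\mu/V\le1/4$. We have $\langle L^2\rangle\le Z^2/\alpha$. Jensen's inequality and $\langle\hat v\rangle\le\mu$ give $\langle L\rangle\le Z\sigma^{q/2}$. Step 2 lasts at most $a\le Z\sqrt\sigma$. Hence
$$\|\ell\|_2\le Z\big(\sqrt{q+2\sigma^{q/2}}+\sqrt\sigma\big).$$
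Apply Lemma 3 with $t_0=a$ and $\rho^2\le\mu/a=\sqrt\sigma$. It gives $\langle Q\rangle\le(1+o(1))qZ^2/2$ as $\sigma\to0$, uniformly in $N$. Finally, $\langle\ell\rangle\ge Z$ and $qZ/2=\frac A2\alpha^{-1/q}V$. ∎

## Appendix F: Proof of Proposition 3

Step 2 frees a thread. Step 3 gives each unfinished task at least one batch, so every task finishes.

*1) Properties of $g_j$.* We have $W\le H\le\mu$. The function $H$ is nonincreasing and $x^{2\kappa}H(x)$ is nondecreasing. For $1\le j<m$ we have $\theta_j\le1/2$ and $\theta_j/(1-\theta_j)\ge2\kappa$, while $g_m(x)=x$. These facts give (i) and (ii) below. The identity $\sum_{i=1}^j\theta_i=q(\theta_j-\theta)$ gives (iii).

- (i) For $j\in[m]$, $g_j$ is nondecreasing, $g_j(0+)=0$, and $g_j(x)x^{-\theta_j}$ is nonincreasing.
- (ii) For $x\ge\mu$, $H(x)\le g_1(x)\le\dots\le g_{m-1}(x)\le\sqrt{\mu x}$. In particular, $24g_j(x)\le x$ for $x\ge a$ and $j<m$.
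- (iii) $\prod_{i=1}^j(H/g_i)=(g_0/g_j)^q$.

Moreover, $H(x)=\int_0^1W(sx)\,d(s^{2\kappa})$. In $L^r(d(x^{\theta q}))$, the norm of $W(s\,\cdot)$ is $s^{-\kappa}$ times that of $W$. Since $\int_0^1s^{-\kappa}d(s^{2\kappa})=2$, Minkowski's inequality gives
$$\int_0^\infty H^r\,d(x^{\theta q})\le(2\Phi_m)^q. \tag{5}$$
Also $W\ge\mu/2$ on $[0,\mu/2]$, so $1\le\mu\le2\Phi_m$.

*2) Lifetime of a set of tasks.* Call a set $J$ of $j$ tasks, $1\le j<m$, *open* in an epoch if all its members are present and unfinished when Step 3 begins. Let $Y$ be the smallest size in $J$. We show that $J$ is open in at most $Y/(6g_j(Y))$ epochs.

In such an epoch, let $y\in[a,Y)$ be the least work received by a member of $J$. Then $y=y_i$, where $i\ge j$ is the largest rank in $J$. Every member is offered at least $24g_i(y)\ge24g_j(y)$ batches. If $J$ is still open in the next epoch, then (i) and (ii) show that $\sqrt y$ has grown by at least
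$$\sqrt{y+24g_j(y)}-\sqrt y\ge\frac{8g_j(y)}{\sqrt y}\ge\frac{8g_j(Y)}{\sqrt Y}.$$
The number of open epochs is thus at most $1+Y/(8g_j(Y))\le Y/(6g_j(Y))$.

*3) Counting open sets.* Let $M_{n,j}(x)$ count the open $j$-sets in epoch $n$ whose members all have size above $x$. Put $M_{n,0}=1$, and $M_{0,j}=0$ for $j\ge1$.

Charge each set to its youngest member, say task $n$. The other members form a set counted by $M_{n-1,j-1}(x)$, and this count is independent of $X_n$. Since $x<Y\le X_n$, the lifetime of the set is at most $X_n/(6g_j(x))$. Therefore
$$\langle M_j(x)\rangle\le\langle M_{j-1}(x)\rangle\frac{W(x)}{6g_j(x)},\qquad1\le j<m. \tag{6}$$

For $j<m$, let $Y_{n,j}$ be the value $y_j$ in epoch $n$, or $0$ if there is none. Let $Y_{n,m}$ be the smallest size among the $m$ tasks in Step 2, or $0$ if that step is skipped.

For $j<m$, the event $Y_{n,j}>x$ implies $M_{n,j}(x)\ge1$. The event $Y_{n,m}>x$ implies $M_{n-1,m-1}(x)\ge1$ and $X_n>x$, and $\overline F(x)\le W(x)/g_m(x)$. By (6) and (iii),
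$$\langle\mathbf 1\{Y_j>x\}\rangle\le6^{1-j}\big(g_0(x)/g_j(x)\big)^q,\qquad j\in[m]. \tag{7}$$
By (i), $d(g_j^q)\le q\theta_jg_j^q\,dx/x$. Integrate (7) against $d(g_j^q)$, and use (5) and $A\le3$:
$$\langle g_j(Y_j)^q\rangle\le6^{1-j}A^j\int_0^\infty H^r\,d(x^{\theta q})\le6\cdot2^{-j}(2\Phi_m)^q .$$
A positive $Y_{n,j}$ exceeds $\mu$. So (7) at $x=\mu$ also gives $\langle\mathbf 1\{Y_j>0\}\rangle\le6^{1-j}\le6\cdot2^{-j}(2\Phi_m)^q$.

*4) Work per epoch.* Step 2 raises no task's received work beyond $Y_{n,m}$, so it executes at most $mY_{n,m}$ batches. Thus
$$v_n\le a+\sum_{j=1}^mj\big(24g_j(Y_{n,j})+\mathbf 1\{Y_{n,j}>0\}\big).$$
By Minkowski's inequality and $q\in[3/2,2]$,
$$\|v\|_q\le2\Phi_m\Big(577+25\cdot6^{2/3}\sum_{j\ge1}j\,2^{-j/2}\Big)\le V .$$

*5) Power and age.* The $k$th batch of an epoch costs $(k/V)^{q-1}$, so $e_n\le V(v_n/V)^q$. Hence $\langle e\rangle\le V\le\langle\ell\rangle$, and the policy is feasible.

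The busy time in epoch $n$ is at most $\frac{p+1}pV(v_n/V)^{q/2}$. As $p\ge3$, this gives $\|\ell\|_2\le7V/3$. Lemma 3 with $\rho\le1/24$ yields $\langle Q\rangle\le(\frac12+\frac{24}{23})\frac{49}9V^2\le9V^2$. ∎

## Appendix G: Proof of Corollaries 1 and 2

*Corollary 1.* Let $\|\cdot\|$ be the norm of $L^r(x^{q-1}dx)$. Then $\Phi_m^q=\theta q\,\|W(x)/x\|^r$, and
$$\frac{W(x)}x=\overline F(x)+\int_1^\infty\overline F(sx)\,ds .$$
We have $\|\overline F(s\,\cdot)\|=s^{-q/r}\|\overline F\|$ with $q/r>1$. By Minkowski's inequality, $\Phi_m$ is finite exactly when $\|\overline F\|$ is. For a power law, this means $\beta>q/r=1+1/(A^m-1)$. Now apply Theorem 1.

*Corollary 2.* If $X\le b$, then $W\le\mu$ and $W$ vanishes beyond $b$. So $\Phi_m\le\mu(b/\mu)^\theta$.

For the distribution on $\{1,b\}$ with mean $\mu$, we have $\overline F\ge\epsilon:=(\mu-1)/b$ on $[0,b)$. Induction in (2) gives $u_j(x)\ge\epsilon^{1-\theta_j}x$ on $[0,b]$. Hence
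$$\Lambda_m\ge(1-1/\mu)\,\mu\,(b/\mu)^\theta. \tag{8}$$
Theorem 1 now gives both bounds. For the target $K\mu$, the condition $A^{-m}\ln(b/\mu)\le\ln(K/C)$ is sufficient, and $A^{-m}\ln(b/\mu)\le\ln(10K)$ is necessary. ∎

## Appendix H: Proof of Proposition 4

Lemma 2, Proposition 1, parts 1)–4) of Appendix F and the finiteness criterion for $\Phi_m$ do not involve $p$. Their proofs remain valid for $\alpha=1$, that is, for $q=A=2$. We use these values here.

With $m$ unit-speed servers, $v_n\le m\ell_n$. As in Appendix A, a policy with AoI $\gamma$ has $\limsup\|\ell\|_2\le2\gamma$. Proposition 1 gives $\gamma\ge\Lambda_m/(5m)\ge\Phi_m/(20m)$.

Conversely, suppose $\Phi_m<\infty$. Simulate Algorithm 2 with every batch taking unit time. Then $\|\ell\|_2\le2V$, and Lemma 3 shows that the simulated AoI is finite. Generate the real updates at the simulated generation times. Each real task finishes no later than its simulated copy. Consequently the simulation is causal, a real server is free at every generation, and the real age is at most the simulated age.

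The minimum AoI is therefore finite exactly when $\Phi_m<\infty$, that is, when $\beta>1+1/(2^m-1)$. ∎
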